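\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\newcommand{\bs}{\boldsymbol}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\Loss}{\mathcal{L}}
\newcommand{\av}{\operatorname{av}}
\newcommand{\diag}{\operatorname{diag}}

\title{Efficient estimation of the shape direction for nondegenerate scale mixtures of skew-normal vectors in high dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The asymmetry of a scale mixture of skew-normal (SMSN) vectors is carried by one direction, that of the shape vector, which is the target of skewness-based projection pursuit. We find the exact asymptotic accuracy with which it can be estimated from $n$ observations in dimension $p$, when $n/p\to\infty$ and $\log n=o(p)$. The amount of asymmetry is fixed and nonzero. The mixing distribution is any fixed nondegenerate distribution on $(0,\infty)$, and no moments are assumed. The best attainable squared sine of the angular error is $p/(n\I)$ to first order, where $\I$ is explicit and depends on the mixing distribution only through one moment ratio of its reciprocal. No estimator does better uniformly, even if it is given the mixing distribution and the latent scale of every observation. We construct an affine equivariant estimator that attains the bound in $O(np^2)$ operations without knowing any parameter. For the skew-normal distribution itself we prove only the lower bound.

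\medskip
\noindent\emph{Keywords:} Scale mixtures of skew-normal distributions. Projection pursuit. Adaptive estimation. High dimension. Mixing variable.
\end{abstract}

\section{Introduction}

The multivariate skew-normal (SN) distribution \citep{ADV,AC} adds asymmetry to the normal model through a single linear form. With location $\bs\xi$, positive definite scale matrix $\bs\Omega$ and shape vector $\bs\eta$, its density is
\begin{equation}
2\phi_p(\bs x-\bs\xi;\bs\Omega)\,\Phi\big(\bs\eta'(\bs x-\bs\xi)\big),\qquad \bs x\in\R^p,
\label{eq:SN}
\end{equation}
where $\phi_p(\cdot;\bs\Omega)$ is the $N_p(\bs0,\bs\Omega)$ density and $\Phi$ is the standard normal distribution function. Multiplying the deviation from $\bs\xi$ by an independent positive variable $S$ gives the scale mixtures of skew-normal (SMSN) distributions of \citet{BD}. They include the skew-$t$ and skew-slash models.

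\citet{Lop} showed that the most skewed projection of an SN vector is the one along $\bs\eta$. \citet{AN18} proved this for SMSN vectors under a condition on the moments of $S$, and pointed to inference as a next step. Their simulations show that this step is delicate: for a skew-$t$ distribution with four degrees of freedom, the mean square error of the sample maximal skewness grows with the sample size. They later proposed eigenvector formulations based on cumulant and scatter matrices \citep{AN21}. This leaves open how well the direction of $\bs\eta$ can be estimated at all, and whether the best accuracy can be reached without knowing the distribution of $S$.

We answer both questions in high dimension. Fix the size $\alpha=(\bs\eta'\bs\Omega\bs\eta)^{1/2}\in(0,\infty)$ of the asymmetry and the distribution of $S$. Put $\delta=\alpha/\sqrt{1+\alpha^2}$ and
\begin{equation}
\I=J(\alpha)-\frac{1}{1-\frac2\pi\delta^2\rho^2},\qquad
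\rho^2=\frac{\{E(S^{-1})\}^2}{E(S^{-2})}.
\label{eq:I}
\end{equation}
Here $J(\alpha)$ is the Fisher information for location of the scalar SN distribution, and $\rho=0$ if $E(S^{-2})=\infty$. Let $\Loss$ be the squared sine of the angle, in the inner product $\bs\Omega$, between an estimate and $\bs\eta$.

Theorem \ref{th:lower} shows that, if $p\to\infty$ and $n/p\to\infty$, no estimator achieves $\Loss\le(1-\epsilon)p/(n\I)$ uniformly over the model. This holds even for estimators that observe the latent scales. Theorem \ref{th:upper} shows that, if in addition $S$ is not constant and $\log n=o(p)$, one explicit estimator satisfies
\[
\frac np\,\Loss\longrightarrow\frac1\I\quad\text{in probability.}
\]
This estimator uses no knowledge of $\bs\xi$, $\bs\Omega$, $\alpha$ or the distribution of $S$, needs no moments, and has the same order of cost as a sample covariance matrix. The model has about $p^2/2$ nuisance parameters besides the unknown mixing distribution. Efficiency is therefore reached even when there are far fewer observations than parameters.

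We know of no earlier efficiency result for this problem in growing dimension. In fixed dimension, \citet{RNV21,RNV25} obtain limit distributions of skewness-based directions for mixtures of two normal distributions, and \citet{CB} construct efficient estimators in independent component analysis. In growing dimension, \citet{AY} obtain optimal rates for independent component analysis, with polynomial time methods that need about $p^2$ observations. \citet{LSSW} use third moments to learn a whole normal distribution truncated to a halfspace, also from about $p^2$ observations. Without moment assumptions, \citet{LR} prove that order $p$ observations suffice for the scatter matrix of an elliptical distribution, a model that has no shape vector.

Several of our ingredients are classical. Hyperplanes through $p$ observations were used as equivariant directions by \citet{Stahel}. That the scale of an elliptical observation becomes visible in high dimension is familiar from random matrix theory \citep{EK}. Our pilot estimator is related to the use of two differently weighted means to measure skewness \citep{KTO}. The last step adapts the FastICA update of \citet{Hyv}, with the sample splitting of \citet{Bickel} and \citet{Schick}. The lower bound localizes the proof of the van Trees inequality \citep{GL}. The main difficulty is the bias caused by estimating the latent scales, which can exceed the error we want to attain. We remove it by estimating the scales separately in many small blocks, whose biases cancel by symmetry.

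Section \ref{sec:model} describes the model. Section \ref{sec:main} contains the estimator, the two theorems and some examples. Section \ref{sec:compare} compares the bound with the sample maximal skewness direction, and Section \ref{sec:end} concludes.

\section{Scale mixtures of skew-normal distributions}
\label{sec:model}

We define the model through its canonical form, due to \citet{AC} for SN vectors and to \citet{Cap} for their scale mixtures. Throughout, $d=p-1$.

\begin{definition}
Let $\alpha\in(0,\infty)$ and let $H$ be a distribution on $(0,\infty)$. Take independent $S\sim H$, $\bs G\sim N_d(\bs0,\bs I)$ and $Z$ with density $2\phi(z)\Phi(\alpha z)$. The class $\mathcal P_p(\alpha,H)$ consists of the distributions of
\begin{equation}
\bs X=\bs\xi+\bs A\begin{pmatrix}SZ\\ S\bs G\end{pmatrix},\qquad \bs\xi\in\R^p,\quad \bs A\text{ invertible}.
\label{eq:canon}
\end{equation}
\end{definition}

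These are exactly the scale mixtures of \eqref{eq:SN} with mixing distribution $H$ and $\bs\eta'\bs\Omega\bs\eta=\alpha^2$. The parameters are related by $\bs\Omega=\bs A\bs A'$ and $\bs A'\bs\eta=\alpha\bs e_1$. The loss of a direction $\bs v$ is
\[
\Loss(\bs v)=1-\frac{(\bs v'\bs\Omega\bs\eta)^2}{(\bs v'\bs\Omega\bs v)(\bs\eta'\bs\Omega\bs\eta)},\qquad \Loss(\bs0)=1 .
\]
It is the squared sine of the angle between $\bs A'\bs v$ and $\bs e_1$.

The variable $|Z|$ is half-normal, and $\mu:=E(Z)=\sqrt{2/\pi}\,\delta$. Let $\zeta=\phi/\Phi$, which satisfies $-1<\zeta'<0$. The location score of $Z$ is $\psi(z)=z-\alpha\zeta(\alpha z)$, and integration by parts gives
\begin{equation}
E\psi(Z)=0,\qquad E\{Z\psi(Z)\}=1,\qquad E\psi(Z)^2=E\psi'(Z)=J(\alpha),
\label{eq:score}
\end{equation}
where
\[
J(\alpha)=1+2\alpha^2\int_{\R}\frac{\phi(z)\phi(\alpha z)^2}{\Phi(\alpha z)}\,dz .
\]
It follows from \eqref{eq:score} and the independence of $S$ and $Z$ that
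\begin{equation}
\I=J(\alpha)-(\bs\Gamma^{-1})_{11}=\min_{c_1,c_2}E\Big(\psi(Z)-c_1Z-\frac{c_2}S\Big)^2,
\qquad \bs\Gamma=\begin{pmatrix}1&\mu\rho\\ \mu\rho&1\end{pmatrix}.
\label{eq:proj}
\end{equation}
If $E(S^{-2})=\infty$, the minimum is attained at $c_2=0$. Since $\psi$ is not affine, $\I>0$. By the Cauchy--Schwarz inequality, $\rho<1$ exactly when $H$ is nondegenerate. We shall also use the function
\begin{equation}
q_\alpha(z)=J(\alpha)z-\psi(z)=\{J(\alpha)-1\}z+\alpha\zeta(\alpha z),\qquad\text{for which}\quad E\,q_\alpha'(Z)=0 .
\label{eq:q}
\end{equation}

\section{Estimation of the shape direction}
\label{sec:main}

Let $\bs X_1,\dots,\bs X_n$ be independent observations from a member of $\mathcal P_p(\alpha,H)$. In this section $p$ depends on $n$, while $\alpha$ and $H$ stay fixed.

\subsection{The estimator}
\label{sec:est}

Put
\[
k=\big\lfloor\min\{(n/p)^{1/3},\log p\}\big\rfloor,\qquad \tau=k^{-1/4}.
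\]
Divide the sample into the largest possible even number $B$ of blocks of size $(k^2+k+1)p$, and discard the rest. Each block consists of $k$ \emph{probe groups} of size $p$, one \emph{calibration group} of size $p$, and $k^2p$ \emph{working observations}. Divide the blocks into two \emph{folds} of equal size. If $p\to\infty$ and $n/p\to\infty$, then $k\to\infty$ and $B\to\infty$, and there are $Bk^2p\sim n$ working observations.

\medskip
\noindent\emph{Step 1: scales.} In each block, let $V_j$ be the affine function on $\R^p$ that vanishes on the $j$th probe group, scaled so that the median of $|V_j|$ over the calibration group is one. We call $V_j$ a \emph{probe}; its sign plays no role. For the working observations of that block, set
\[
\hat S_i=\Big(\frac1k\sum_{j=1}^kV_j(\bs X_i)^2\Big)^{1/2},\qquad w_i=\frac1{\hat S_i+\tau}.
\]
Given responses $y_i$ on a set of working observations, their \emph{weighted slope} is the vector $\bs\beta$ in the minimizer $(\bs\beta,\beta_0)$ of $\sum_i\{y_i-w_i(\bs\beta'\bs X_i+\beta_0)\}^2$.

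\medskip
\noindent\emph{Step 2: pilots.} In each fold, let $\tilde{\bs\beta}$ be the weighted slope of the constant response $y_i=1$. Put $U_i=\tilde{\bs\beta}'\bs X_i$ and $f_i=1/(1+\hat S_i)$. Let $(\hat c,\hat b)$ be the least squares coefficients of $f_iU_i$ on $(1-f_i,f_i)$, and set
\[
\hat\ell=\frac{\sum_if_i|U_i-\hat b|}{\sum_i(1-f_i)},\qquad
\hat\delta=\frac{\hat c}{\hat\ell},\qquad
\hat\alpha=\frac{\hat\delta}{\sqrt{1-\hat\delta^2}},\qquad
\hat T(\bs x)=\sqrt{\frac2\pi}\;\frac{\tilde{\bs\beta}'\bs x-\hat b}{\hat\ell}.
\]

\medskip
\noindent\emph{Step 3: final regression.} Give each working observation the response
\[
y_i=q_{\hat\alpha}\big(w_i\hat T(\bs X_i)\big),
\]
where $(\hat\alpha,\hat T)$ comes from the other fold. The estimator $\hat{\bs\eta}$ is the weighted slope of these responses over both folds. If some quantity is undefined or some $\hat\delta\notin(0,1)$, put $\hat{\bs\eta}=\bs0$.

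\medskip
There are fewer than $n/p$ probes, and each costs $O(p^3)$ operations. The whole procedure thus takes $O(np^2)$ arithmetic operations, at most $n$ evaluations of $\zeta$ and two of $J$.

An invertible affine map $\bs x\mapsto\bs\xi+\bs A\bs x$ of the data leaves the weights and responses unchanged, and replaces $\hat{\bs\eta}$ by $(\bs A')^{-1}\hat{\bs\eta}$. Hence the distribution of $\Loss(\hat{\bs\eta})$ is the same for all members of $\mathcal P_p(\alpha,H)$.

\subsection{Main contribution}

We begin with five auxiliary lemmas, in which we assume
\begin{equation}
n/p\to\infty,\qquad (\log n)/p\to0 ,
\label{eq:regime}
\end{equation}
and write $\varepsilon_n=\sqrt{p/n}$. By equivariance we take $\bs X=(SZ,S\bs G')'$. A constant factor can be moved between $S$ and $\bs A$ without changing $\I$ or $\Loss$. We may therefore also assume that $S|G_1|$ has median one, where $G_1$ is the first coordinate of $\bs G$. Constants $c,C>0$ may depend on $\alpha$, $H$ and the order of a moment. All bounds are for large $n$.

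We use the following fact \citep[Theorem II.13]{DS}. For an $r\times s$ standard Gaussian matrix, the largest singular value is at most $\sqrt r+\sqrt s+x$, and if $r\ge s$ the smallest is at least $\sqrt r-\sqrt s-x$. Each bound fails with probability at most $e^{-x^2/2}$. We call these the \emph{singular value bounds}.

The first lemma says that the probes nearly ignore the skewed coordinate and measure nearly orthogonal directions.

\begin{lemma}
\label{lem:probe}
Almost surely, the probes of a block have the form
\[
V_j(t,\bs v)=\sigma_j(\bs u_j'\bs v+a_jt+b_j),\qquad (t,\bs v)\in\R\times\R^d,
\]
with $|\bs u_j|=1$ and $\sigma_j>0$. Put $\bs U=(\bs u_1,\dots,\bs u_k)$, and let $\Delta$ be the largest of $\|\bs U'\bs U-\bs I\|$ and of the numbers $|a_j|$, $|b_j|$, $|\sigma_j-1|$. Then
\[
P(\Delta>x)\le Cke^{-cpx^2}\qquad\text{for } p^{-1/4}\le x\le1/2 .
\]
\end{lemma}

\begin{proof}
Fix a probe group. Its points are almost surely affinely independent. Let $\bs z=(Z_i)$ and $\bs s=(1/S_i)$ in $\R^p$, and let $\mathbf G$ be the $p\times d$ matrix with rows $\bs G_i'$. The function $\bs u'\bs v+at+b$ vanishes on the group if and only if
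\[
\mathbf G\bs u=-\bs y,\qquad\text{where }\bs y=a\bs z+b\bs s .
\]
Since $\bs z$ and $\bs s$ are almost surely linearly independent, a nonzero solution has $\bs u\ne\bs0$, and we take $|\bs u|=1$.

Write $\mathbf G=\bs O(\mathbf G'\mathbf G)^{1/2}$, where $\bs O$ has orthonormal columns and is independent of $\mathbf G'\mathbf G$. The range of $\bs O$ almost surely meets the plane spanned by $\bs z,\bs s$ in a line. Let $\bs e$ be a unit vector on that line, chosen as a function of $(\bs O,\bs z,\bs s)$. Then $\bs y=\pm|\bs y|\bs e$, so
\[
1=|\bs u|^2=|\bs y|^2\,(\bs O'\bs e)'(\mathbf G'\mathbf G)^{-1}(\bs O'\bs e).
\]
The unit vector $\bs O'\bs e$ is independent of the Wishart matrix $\mathbf G'\mathbf G$. Hence the reciprocal of the quadratic form is $\chi^2_{p-d+1}$ \citep[Theorem 3.2.12]{Muir}, that is, $|\bs y|^2\sim\chi_2^2$.

We have $|\bs z|^2\sim\chi_p^2$. Given $\bs s$, the variable $\bs z'\bs s/|\bs s|$ is sub-Gaussian about its mean, with a bounded constant, and its mean lies in $[0,\mu\sqrt p]$ with $\mu<0.8$. So, except with probability $Ce^{-cp}$, we have $|\bs z|^2\ge p/2$, $|\bs s|^2\ge cp$ and $|\bs z'\bs s|\le0.9|\bs z||\bs s|$. On that event $|\bs y|^2\ge cp(a^2+b^2)$. This gives the required bound for $|a_j|$ and $|b_j|$.

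By rotation invariance, the $\bs u_j$ are, up to sign, independent and uniform on the sphere. Represent them as the normalized columns of a $d\times k$ Gaussian matrix. The singular value bounds control both that matrix and its column norms. As $\sqrt{k/p}=o(p^{-1/4})$, they give the required bound for $\|\bs U'\bs U-\bs I\|$.

Finally, suppose that $|a_j|,|b_j|\le x$. Given the probe group, let $F$ be the distribution function of $|S\bs u_j'\bs G+a_jSZ+b_j|$, and let $F_0$ be that of $S|G_1|$. Conditioning on $(S,Z)$ gives
\[
F_0(t-x)-x\le F(t)\le F_0(t+x)+x .
\]
The function $F_0$ has a positive continuous density on $(0,\infty)$, and $F_0(1)=1/2$. For small $x$, Hoeffding's inequality therefore puts the calibration median $1/\sigma_j$ within $Cx$ of one, except with probability $Ce^{-cpx^2}$. Rescaling $x$, adjusting the constants and summing over $j$ completes the proof.
\end{proof}

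By Lemma \ref{lem:probe} and $\log n=o(p)$, with probability tending to one every block has $\Delta\le1/2$. This is the only use of the upper bound on $n$. \emph{In the remaining lemmas we condition on this event.} The blocks remain independent and identically distributed. The working observations keep their distribution and remain independent of the probes. Moreover,
\begin{equation}
E\Delta^r\le Cp^{-r/4}\qquad\text{for each fixed }r\ge1 .
\label{eq:Delta}
\end{equation}

For a working observation, let $\hat S^\flat$ be the value of $\hat S$ obtained by setting all $a_j$ and $b_j$ to zero. Then $\hat S^\flat$ is an even function of $\bs G$, and
\begin{equation}
|\hat S-\hat S^\flat|\le\tfrac32\Delta\,(S|Z|+1).
\label{eq:flat}
\end{equation}
Define
\[
Q=\frac{S+\tau}{\hat S+\tau},\qquad Q^\flat=\frac{S+\tau}{\hat S^\flat+\tau},\qquad Q^*=\frac{S+1}{\hat S+1}.
\]

\begin{lemma}
\label{lem:Q}
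Fix $r\ge1$. The $r$th moments of $Q$, $Q^\flat$ and $Q^*$, conditionally on the probes, $S$ and $Z$, are at most $C$. Moreover,
\[
E(|Q-1|^r\mid S)+E(|Q^*-1|^r\mid S)\le Ck^{-r/2}.
\]
\end{lemma}

\begin{proof}
The vector $\bs g=(\bs U'\bs U)^{-1/2}\bs U'\bs G$ is $N_k(\bs0,\bs I)$ and is independent of the probes, $S$ and $Z$. Put $\bs D=\diag(\sigma_j)(\bs U'\bs U)^{1/2}$. Then $\|\bs D-\bs I\|\le C\Delta$, and the smallest singular value of $\bs D$ is at least $1/3$.

Given the probes, $S$ and $Z$, the ratio $\sqrt k\,\hat S/S$ is the norm of a translate of $\bs D\bs g$. A centered Gaussian measure gives a translated ball no more mass than the centered ball \citep{Anderson}. Hence the conditional probability that $\hat S/S\le t$ is at most $P(|\bs g|/\sqrt k\le3t)$, and the same holds for $\hat S^\flat$. As $k\to\infty$, every fixed conditional moment of $S/\hat S$ and $S/\hat S^\flat$ is bounded. Each of $Q,Q^\flat,Q^*$ is at most $\max(1,S/\hat S,S/\hat S^\flat)$, which proves the first claim.

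By \eqref{eq:flat},
\[
\frac{|\hat S-S|}{S+\tau}\le\Big|\frac{|\bs g|}{\sqrt k}-1\Big|+C\Delta\Big(\frac{|\bs g|}{\sqrt k}+|Z|+\frac1\tau\Big).
\]
By \eqref{eq:Delta} and $k\le\log p$, the right side has $L^{2r}$ norm at most $Ck^{-1/2}$, and it is independent of $S$. Now $|Q-1|=Q|\hat S-S|/(S+\tau)$ and $|Q^*-1|=Q^*|\hat S-S|/(S+1)$. The Cauchy--Schwarz inequality gives the second claim.
\end{proof}

Put
\[
R=\frac S{S+\tau},\qquad \varkappa=\{E(S+\tau)^{-2}\}^{1/2},\qquad W=\frac1{\varkappa(S+\tau)},\qquad \bs M=\binom{RZ}{W},\qquad \bs N=QR\bs G .
\]
Then $wSZ=QRZ$, $w=\varkappa QW$ and $wS\bs G=\bs N$. So a weighted slope is obtained by ordinary least squares on the regressors $(Q\bs M,\bs N)$. Note that $0<R<1$, $R\to1$, $c\le\varkappa\le1/\tau$ and $EW^2=1$. Also $EW\to\rho$. If $E(S^{-2})<\infty$ this follows from monotone convergence. Otherwise $W$ tends to zero and is bounded in $L^2$.

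We write $\av$ for the average over the $m\asymp n$ working observations of one fold or of both. For any square integrable $h(S,Z)$,
\begin{equation}
E\big|\av\{h(S,Z)\bs G\}\big|^2=\frac dm\,Eh(S,Z)^2 .
\label{eq:oracle}
\end{equation}
The next lemma is the central step. It shows that the estimated scales can be replaced by the true ones at a cost of smaller order than $\varepsilon_n$.

\begin{lemma}
\label{lem:key}
Let $g:\R^2\to\R$ be a nonrandom $K$-Lipschitz function with $|g(\bs0)|\le K$, possibly depending on $n$. Then
\[
E\big|\av\{\bs N g(Q\bs M)-R\bs G g(\bs M)\}\big|^2\le CK^2\varepsilon_n^2/k .
\]
\end{lemma}

\begin{proof}
Put $\Lambda(x)=xRg(x\bs M)$. The summand is $\{\Lambda(Q)-\Lambda(1)\}\bs G$, and for $x,\tilde x\ge0$
\begin{equation}
|\Lambda(x)-\Lambda(\tilde x)|\le K|x-\tilde x|(1+x+\tilde x)(1+|Z|+W).
\label{eq:lip}
\end{equation}
Given all the probes, the summands are independent. Their deviations from their conditional means therefore contribute at most
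\[
\frac1mE\big[|\bs G|^2\{\Lambda(Q)-\Lambda(1)\}^2\big]\le\frac{CK^2p}{mk}
\]
to the second moment. To get this bound, use \eqref{eq:lip}, apply H\"older's inequality and Lemma \ref{lem:Q} conditionally on $S$, and then use $E(1+W)^2\le4$.

Since $\Lambda(1)$ is independent of $\bs G$, the conditional mean in block $b$ is
\[
\bs m_b=E\{\Lambda(Q)\bs G\mid\text{probes of block }b\}.
\]
The function $\Lambda(Q^\flat)$ is even in $\bs G$, so it can be subtracted from $\Lambda(Q)$ without changing $\bs m_b$. The coordinates of $\bs G$ are orthonormal, so Bessel's inequality gives $E|\bs m_b|^2\le E\{\Lambda(Q)-\Lambda(Q^\flat)\}^2$. By \eqref{eq:flat},
\[
|Q-Q^\flat|=QQ^\flat\frac{|\hat S-\hat S^\flat|}{S+\tau}\le\tfrac32\Delta QQ^\flat\Big(|Z|+\frac1\tau\Big).
\]
Together with \eqref{eq:Delta}, \eqref{eq:lip} and Lemma \ref{lem:Q}, this yields $E|\bs m_b|^2\le CK^2\sqrt{k/p}$.

Now replace $\bs G_i$ by $-\bs G_i$ in all the probe and calibration groups of block $b$. This preserves their distribution and the value of $\Delta$. It changes $V_j(t,\bs v)^2$ into $V_j(t,-\bs v)^2$, and hence $\bs m_b$ into $-\bs m_b$. The $\bs m_b$ are therefore independent and centered. Their average has second moment at most
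\[
\frac{CK^2}B\sqrt{\frac kp}\le CK^2\,\frac{k^{5/2}}{\sqrt p}\,\varepsilon_n^2\le\frac{CK^2\varepsilon_n^2}k .\qedhere
\]
\end{proof}

Applying Lemma \ref{lem:key} to constant and linear functions $g$, and using \eqref{eq:oracle}, we obtain
\begin{equation}
\begin{gathered}
\av(\bs N)=O_P(\varepsilon_n),\qquad \av(R\bs G\bs M')=O_P(\varepsilon_n),\\
\av(Q\bs N\bs M')=\av(R\bs G\bs M')+o_P(\varepsilon_n).
\end{gathered}
\label{eq:cross}
\end{equation}
Orders in probability refer to Euclidean and operator norms. Since $W\le C/\tau$, Chebyshev's inequality gives
\begin{equation}
\av(W^2)\to1,\qquad \av\{Wh(Z)\}\to\rho\,Eh(Z)
\label{eq:lln}
\end{equation}
in probability, for each fixed square integrable $h(Z)$. By Lemma \ref{lem:Q},
\begin{equation}
E\big|Q\bs M-(Z,W)'\big|^2\to0 .
\label{eq:M}
\end{equation}

\begin{lemma}
\label{lem:ls}
We have $\av(Q^2\bs M\bs M')\to\bs\Gamma$ in probability. For arbitrary responses $y$, let $\bs\vartheta$ be the least squares coefficient of $y$ on $Q\bs M$ alone, and put $e=y-Q\bs\vartheta'\bs M$. Then the weighted slope $(\beta_1,\bs\beta_\perp)\in\R\times\R^d$ satisfies
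\[
|\bs\beta_\perp|\le(1+o_P(1))\,|\av(\bs Ne)|,\qquad \beta_1=\vartheta_1+O_P(\varepsilon_n)|\bs\beta_\perp| .
\]
\end{lemma}

\begin{proof}
The first claim follows from \eqref{eq:lln} and \eqref{eq:M}. Write $\bs\Gamma_{11}=\av(Q^2\bs M\bs M')$, $\bs\Gamma_{21}=\av(Q\bs N\bs M')$ and $\bs\Gamma_{22}=\av(\bs N\bs N')$. The formulas for partitioned regression are
\[
\bs\beta_\perp=(\bs\Gamma_{22}-\bs\Gamma_{21}\bs\Gamma_{11}^{-1}\bs\Gamma_{21}')^{-1}\av(\bs Ne),\qquad
\beta_1=(\bs\vartheta-\bs\Gamma_{11}^{-1}\bs\Gamma_{21}'\bs\beta_\perp)_1 .
\]
By \eqref{eq:cross}, $\bs\Gamma_{21}=O_P(\varepsilon_n)$. It remains to show that the smallest eigenvalue of $\bs\Gamma_{22}$ is at least $1-o_P(1)$.

Fix a small $x>0$. Since $QR\to1$ in probability, with probability tending to one at most $xm$ observations have $Q_iR_i<1-x$. There are at most $\exp\{xm\log(\mathrm e/x)\}$ index sets of size at most $xm$. The singular value bounds and a union bound show that, with probability tending to one, every such set $I$ satisfies
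\[
\Big\|\sum_{i\in I}\bs G_i\bs G_i'\Big\|\le Cxm\log(\mathrm e/x).
\]
They also give $\|\av(\bs G\bs G')-\bs I\|=o_P(1)$. So the smallest eigenvalue of $\bs\Gamma_{22}$ is at least $(1-x)^2\{1-Cx\log(\mathrm e/x)-o_P(1)\}$. Let $x\to0$.
\end{proof}

The nondegeneracy of $H$ enters only through the following lemma.

\begin{lemma}
\label{lem:pilot}
If $H$ is nondegenerate, the pilot of each fold satisfies $\hat\alpha\to\alpha$ in probability, and
\[
\hat T(t,\bs v)=\lambda t+\bs h'\bs v-b/\varkappa,\qquad\text{with }\lambda=1+o_P(1),\quad |\bs h|=O_P(\varepsilon_n),\quad b=o_P(1).
\]
\end{lemma}

\begin{proof}
For the response $y=1$, \eqref{eq:lln} and \eqref{eq:M} give $\bs\vartheta\to\bs\Gamma^{-1}(\mu,\rho)'$. By \eqref{eq:cross} and Lemma \ref{lem:ls},
\[
|\tilde{\bs\beta}_\perp|=O_P(\varepsilon_n),\qquad \tilde\beta_1\to\frac{\mu(1-\rho^2)}{1-\mu^2\rho^2}>0 .
\]
Let $f^0=1/(1+S)$. Then $f=Q^*f^0$ and $fU=Q^*(1-f^0)(\tilde\beta_1Z+\tilde{\bs\beta}_\perp'\bs G)$. By the Cauchy--Schwarz inequality,
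\[
\av|Q^*\tilde{\bs\beta}_\perp'\bs G|\le\{\av(Q^{*2})\}^{1/2}\|\av(\bs G\bs G')\|^{1/2}|\tilde{\bs\beta}_\perp|=O_P(\varepsilon_n).
\]
Since $\varepsilon_n\le k^{-3/2}$, Lemma \ref{lem:Q} gives
\[
\av|f-f^0|+\av|fU-\tilde\beta_1(1-f^0)Z|=O_P(k^{-1/2}).
\]
The regressors $(1-f,f)$ are bounded. The second moment matrix of $(1-f^0,f^0)$ is nonsingular because $f^0$ is not constant. By independence, the population regression of $(1-f^0)Z$ on this pair has coefficients $(\mu,0)$. Hence
\[
(\hat c,\hat b)=(\tilde\beta_1\mu,0)+O_P(k^{-1/2}),\qquad \hat\ell=\tilde\beta_1\sqrt{2/\pi}+o_P(1),
\]
where the second relation uses $E|Z|=\sqrt{2/\pi}$. The claims on $\hat\alpha$, $\lambda$ and $\bs h$ follow. Finally $b=\sqrt{2/\pi}\,\varkappa\hat b/\hat\ell=O_P(k^{-1/4})$, because $\varkappa\le k^{1/4}$.
\end{proof}

We can now prove the two main results. The first does not use the lemmas and holds for every mixing distribution.

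\begin{theorem}
\label{th:lower}
Fix $\alpha\in(0,\infty)$ and a distribution $H$ on $(0,\infty)$. Let $p\to\infty$ and $n/p\to\infty$. Let $\hat{\bs v}$ be any sequence of estimators, which may depend on $\alpha$, $H$ and the latent scales $S_1,\dots,S_n$ as well as on the data. Then, for every $\epsilon\in(0,1)$,
\[
\inf_{P\in\mathcal P_p(\alpha,H)}P\Big(\Loss(\hat{\bs v})\le(1-\epsilon)\frac p{n\I}\Big)\longrightarrow0 .
\]
\end{theorem}

\begin{proof}
Take $(c_1,c_2)$ attaining the minimum in \eqref{eq:proj}, and put $D=c_1Z+c_2/S$. For $\bs t\in\R^d$ define $\bs X=(X^{(1)},\bs X^{(2)})$ by
\[
\bs X^{(2)}=S\bs G+(c_1SZ+c_2)\bs t,\qquad X^{(1)}=SZ-\bs t'\bs X^{(2)} .
\]
This is an affine image of $(SZ,S\bs G)$ with determinant one, so its distribution belongs to $\mathcal P_p(\alpha,H)$. Give $\bs t$ the prior $N_d(\bs0,(np)^{-1/2}\bs I)$, under which $E|\bs t|^4\to0$. It suffices to show that the probability in the statement, averaged over the prior, tends to zero.

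For a direction $\bs v=(v_1,\bs v_2)$, put $\bs u=\bs v_2-v_1\bs t$. Up to an additive constant,
\[
\bs v'\bs X=(v_1+c_1\bs t'\bs u)SZ+S\bs u'\bs G ,
\]
so the tangent of the angular error is $|\bs u|/|v_1+c_1\bs t'\bs u|$. Put $\hat{\bs t}=\hat{\bs v}_2/\hat v_1$, or $\hat{\bs t}=\bs0$ if $\hat v_1=0$. For large $n$, the event in the statement together with $|\bs t|\le1$ implies
\[
Y:=\frac{n\I}d\,|\hat{\bs t}-\bs t|^2\le1-\frac\epsilon2 .
\]

Given $S$, the log-likelihood of one observation is $\log\{\phi(Z)\Phi(\alpha Z)\}-|\bs G|^2/2$, up to a term free of $\bs t$. Here $Z=(X^{(1)}+\bs t'\bs X^{(2)})/S$ and $\bs G=\bs X^{(2)}/S-D\bs t$. Its gradient in $\bs t$ is
\[
-\{\psi(Z)-D\}\bs G+\bs r,\qquad \bs r=-\psi(Z)D\,\bs t+c_1(\bs t'\bs G)(\bs G+D\bs t).
\]
By \eqref{eq:score}, $E(\bs r\mid\bs t)=-c_1\bs t+c_1\bs t=\bs0$. Also $E(|\bs r|^2\mid\bs t)\le C|\bs t|^2(d+|\bs t|^2)$, so $E|\sum_i\bs r_i|^2=o(nd)$. The gradient of the log prior has second moment $d\sqrt{np}=o(nd)$.

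The squared norm of $\sum_i\{\psi(Z_i)-D_i\}\bs G_i$ is distributed as $\sum_i\{\psi(Z_i)-D_i\}^2$ times an independent $\chi_d^2$ variable. Let $\bs s$ be the gradient in $\bs t$ of the log joint density of $\bs t$, the data and the scales. The law of large numbers and \eqref{eq:proj} now give
\begin{equation}
|\bs s|/\sqrt{nd\I}\to1\quad\text{in }L^1 .
\label{eq:s}
\end{equation}

Choose a smooth $\chi:[0,\infty)\to[0,1]$ equal to one on $[0,1-\epsilon/2]$ and to zero on $[1-\epsilon/4,\infty)$. For fixed data and scales, the vector field $\bs t\mapsto(\bs t-\hat{\bs t})\chi(Y)$ has compact support and divergence $d\chi(Y)+2Y\chi'(Y)$. Integration by parts in $\bs t$ gives
\[
E\{d\chi(Y)+2Y\chi'(Y)\}=-E\{\chi(Y)\,\bs s'(\bs t-\hat{\bs t})\}.
\]
Dividing by $d$ and using \eqref{eq:s},
\[
E\chi(Y)\le E\Big\{\chi(Y)\sqrt Y\,\frac{|\bs s|}{\sqrt{nd\I}}\Big\}+O(1/d)\le\sqrt{1-\epsilon/4}\;E\chi(Y)+o(1).
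\]
Hence $P(Y\le1-\epsilon/2)\le E\chi(Y)\to0$.
\end{proof}

\begin{theorem}
\label{th:upper}
Fix $\alpha\in(0,\infty)$ and a nondegenerate distribution $H$ on $(0,\infty)$. If $n/p\to\infty$ and $\log n=o(p)$, the estimator of Section \ref{sec:est} satisfies, for every $\epsilon>0$,
\[
\sup_{P\in\mathcal P_p(\alpha,H)}P\Big(\Big|\frac{n\I}p\,\Loss(\hat{\bs\eta})-1\Big|>\epsilon\Big)\longrightarrow0 .
\]
\end{theorem}

\begin{proof}
The distribution of $\Loss(\hat{\bs\eta})$ does not depend on $P$, so Theorem \ref{th:lower} takes care of the lower tail. For the upper tail we use canonical coordinates and the conditioning introduced after Lemma \ref{lem:probe}. We claim that the responses of Step 3 satisfy, on each fold,
\begin{equation}
\av\{(y-q_\alpha(Z))^2\}=o_P(1),\qquad \av(\bs Ny)=\av\{R\bs Gq_\alpha(Z)\}+o_P(\varepsilon_n).
\label{eq:claim}
\end{equation}

The pilot is independent of the fold in which it is used. By Lemma \ref{lem:pilot}, it is enough to prove \eqref{eq:claim} for nonrandom sequences with $\hat\alpha\to\alpha$, $\lambda\to1$, $b\to0$ and $|\bs h|=O(\varepsilon_n)$. Then $y=q_{\hat\alpha}(\hat Z)$, where
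\[
\hat Z=\lambda QRZ-bQW+QR\,\bs h'\bs G .
\]
By Lemma \ref{lem:Q}, $\hat Z\to Z$ in $L^2$. The derivatives $q_{\hat\alpha}'$ are uniformly bounded and converge locally uniformly to $q_\alpha'$. Also $|q_{\hat\alpha}(z)-q_\alpha(z)|\le o(1)(1+|z|)$. The first part of \eqref{eq:claim} follows.

For the second part, put $g(x_1,x_2)=q_{\hat\alpha}(\lambda x_1-bx_2)$. Then
\[
y=g(Q\bs M)+QR(\bs h'\bs G)\,\bar q,\qquad \bar q=\int_0^1q'_{\hat\alpha}(\hat Z-xQR\,\bs h'\bs G)\,dx .
\]
We have $g(\bs M)\to q_\alpha(Z)$ in $L^2$. So Lemma \ref{lem:key} and \eqref{eq:oracle} give
\[
\av\{\bs Ng(Q\bs M)\}=\av\{R\bs Gq_\alpha(Z)\}+o_P(\varepsilon_n).
\]
It remains to show that the average of $\bs F=(QR)^2\bar q\,(\bs h'\bs G)\bs G$ is $o_P(\varepsilon_n)$. Given the probes, its terms are independent. Their deviations from their conditional means contribute at most $E|\bs F|^2/m\le Cp|\bs h|^2/m=o(\varepsilon_n^2)$ to the second moment.

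To bound the conditional means, put $\Xi=(QR)^2\bar q-q_\alpha'(Z)$. The variable $\bar q$ is bounded and $\bar q-q_\alpha'(Z)\to0$ in probability, so $E\Xi^4\to0$ by Lemma \ref{lem:Q}. By \eqref{eq:q},
\[
E\{q_\alpha'(Z)(\bs h'\bs G)\bs G\}=\bs h\,Eq'_\alpha(Z)=\bs0 .
\]
The inequalities of Bessel and Cauchy--Schwarz therefore give
\[
|E(\bs F\mid\text{probes})|=|E\{\Xi\,(\bs h'\bs G)\bs G\mid\text{probes}\}|\le C|\bs h|\,\{E(\Xi^4\mid\text{probes})\}^{1/4}.
\]
The expectation of the right side is $o(\varepsilon_n)$. This proves \eqref{eq:claim} on each fold, and hence on their union.

We now apply Lemma \ref{lem:ls} on the union. By \eqref{eq:score}, \eqref{eq:lln}, \eqref{eq:M} and \eqref{eq:claim}, $\av(Q\bs My)\to J(\alpha)\bs\Gamma\bs e_1-\bs e_1$, where now $\bs e_1=(1,0)'$. Thus
\[
\bs\vartheta\to\bs\vartheta^*=J(\alpha)\bs e_1-\bs\Gamma^{-1}\bs e_1,\qquad \vartheta_1^*=\I .
\]
Put
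\[
e^*=q_\alpha(Z)-(Z,W)\bs\vartheta^*=-\psi(Z)+(Z,W)\bs\Gamma^{-1}\bs e_1 .
\]
By \eqref{eq:score} and \eqref{eq:lln}, $\av(e^{*2})\to J(\alpha)-(\bs\Gamma^{-1})_{11}=\I$. By \eqref{eq:cross} and \eqref{eq:claim}, and by \eqref{eq:oracle} applied to $R(R-1)Z$,
\[
\av(\bs Ne)=\av(Re^*\bs G)+o_P(\varepsilon_n).
\]
Given all the $(S_i,Z_i)$, the average on the right is a centered Gaussian vector with covariance matrix $m^{-1}\av(R^2e^{*2})\bs I_d$. Since $R\le1$, $m\sim n$ and $d\sim p\to\infty$, we obtain $|\av(\bs Ne)|^2\le(\I+o_P(1))p/n$. Lemma \ref{lem:ls} now gives
\[
|\hat{\bs\eta}_\perp|^2\le(\I+o_P(1))\frac pn,\qquad \hat\eta_1=\I+o_P(1).
\]
Therefore $\Loss(\hat{\bs\eta})\le|\hat{\bs\eta}_\perp|^2/\hat\eta_1^2\le(1+o_P(1))\,p/(n\I)$.
\end{proof}

Theorem \ref{th:upper} also gives a normal limit for single contrasts, such as the estimated coefficient of a variable whose shape coefficient is zero.

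\begin{corollary}
Under the assumptions of Theorem \ref{th:upper}, let $\bs x\ne\bs0$ be any nonrandom sequence of vectors with $\bs x'\bs\eta=0$. Then
\[
\sqrt{n\I}\;\frac{\bs x'\hat{\bs\eta}}{\{(\bs x'\bs\Omega^{-1}\bs x)(\hat{\bs\eta}'\bs\Omega\hat{\bs\eta})\}^{1/2}}\longrightarrow N(0,1)\quad\text{in distribution}.
\]
\end{corollary}

\begin{proof}
In canonical coordinates $\bs x=(0,\bs x_\perp)$. The fraction equals $\Loss(\hat{\bs\eta})^{1/2}\,\bs u'\bs x_\perp/|\bs x_\perp|$, where $\bs u$ is the direction of $\hat{\bs\eta}_\perp$. By equivariance and the rotation invariance of $\bs G$, the vector $\bs u$ is uniform on the unit sphere of $\R^d$. So $\sqrt d\,\bs u'\bs x_\perp/|\bs x_\perp|$ is asymptotically standard normal, and Theorem \ref{th:upper} completes the proof.
\end{proof}

\subsection{Examples}

By \eqref{eq:I}, the mixing distribution matters only through $\rho$, and $\I$ decreases as $\rho$ increases. For weak asymmetry,
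\begin{equation}
\I=\frac2\pi(1-\rho^2)\alpha^2+o(\alpha^2)\qquad(\alpha\to0).
\label{eq:small}
\end{equation}

\subsubsection{The multivariate SN distribution}

Here $S$ is constant and $\rho=1$. For a given $\alpha$, this member of the family has the smallest value of $\I$. Theorem \ref{th:lower} applies. Theorem \ref{th:upper} does not, because the limit of $\tilde\beta_1$ in Lemma \ref{lem:pilot} is zero. The problem is then one of non-Gaussian component analysis, where there is evidence that fast algorithms need a sample size superlinear in $p$ \citep{DH}.

\subsubsection{The multivariate skew-$t$ distribution}

If $S^{-2}\sim\chi^2_\nu/\nu$, then
\[
\rho^2=\frac2\nu\,\frac{\Gamma\{(\nu+1)/2\}^2}{\Gamma(\nu/2)^2}.
\]
Both theorems hold for every fixed $\nu>0$, although the skewness index exists only for $\nu>3$. For the skew-Cauchy distribution $\rho^2=2/\pi$, and for $\nu=4$ we get $\rho^2=9\pi/32$.

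\subsubsection{Gamma mixing and the skew double exponential distribution}

If $S^2$ has a gamma distribution with fixed shape $a$, both theorems hold. We have $\rho^2=\Gamma(a-\frac12)^2/\{\Gamma(a)\Gamma(a-1)\}$ for $a>1$. For $a\le1$ we have $\rho=0$, and $\I$ takes its largest possible value $J(\alpha)-1$. The skew double exponential distribution of \citet{AN18} has $a=(p+1)/2$. Its mixing distribution changes with the dimension, so our theorems do not cover it.

\subsubsection{The multivariate skew-slash distribution}

If $S^{-q}$ is uniform on $(0,1)$, then $\rho^2=1-(q+1)^{-2}$. Both theorems hold for every fixed $q>0$.

\section{Comparison with the sample maximal skewness direction}
\label{sec:compare}

Theorem \ref{th:upper} says that each dimension adds $1/(n\I)$ to the loss. We now compute the corresponding quantity for the direction $\hat{\bs v}_{\rm sk}$ that maximizes the squared sample skewness, in the favorable setting of fixed $p$ and six finite moments. The argument is the usual one for an M-estimator; \citet{RNV21} use it for normal mixtures.

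Write $m_j=E(S^j)$, and rescale $S$ so that $m_2=1$. Put
\[
\sigma^2=1-m_1^2\mu^2,\qquad T=\frac{SZ-m_1\mu}\sigma,\qquad \gamma=E(T^3),\qquad \kappa=E(TS^2)=\frac{\mu(m_3-m_1)}\sigma .
\]

\begin{proposition}
Fix $p\ge2$ and $\alpha\in(0,\infty)$, and assume $E(S^6)<\infty$. As $n\to\infty$, $n\Loss(\hat{\bs v}_{\rm sk})$ converges in distribution to $v_{\rm sk}\chi^2_{p-1}$, where
\[
v_{\rm sk}=\frac{\sigma^2E\{S^2(T^2-1-\gamma T)^2\}}{(\gamma-2\kappa)^2}.
\]
\end{proposition}

\begin{proof}
From $E(Z^3)=\mu(3-\delta^2)$ we get
\[
\sigma^3(\gamma-2\kappa)=\mu\Big\{(1-\delta^2)(m_3-m_1)+\delta^2m_1\Big(\frac4\pi m_1m_3-1\Big)\Big\}.
\]
This is positive, and $\kappa\ge0$, because $m_1\le1\le m_3$ and $m_1m_3\ge1$.

For a unit vector $\bs u$, the skewness of $xT+\sqrt{1-x^2}\,S\bs u'\bs G$ is $\gamma x^3+3\kappa x(1-x^2)$. This odd function of $x$ has derivative $3\{(\gamma-2\kappa)x^2+\kappa(1-x^2)\}$, so its square is largest only at $x=\pm1$. The sample skewness and its first two derivatives converge uniformly on the sphere, almost surely. Hence $\hat{\bs v}_{\rm sk}$ is consistent.

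Parametrize the nearby projections as $T+S\bs t'\bs G$. At $\bs t=\bs0$, the gradient of the sample skewness is
\[
\frac3n\sum_{i=1}^nS_i\bs G_i(T_i^2-1-\gamma T_i)+o_P(n^{-1/2}),
\]
and its Hessian tends to $-3(\gamma-2\kappa)\bs I$. So the maximizer satisfies $\sqrt n\,\hat{\bs t}\to N_d(\bs0,\sigma^{-2}v_{\rm sk}\bs I)$ in distribution. The tangent of the angular error is $\sigma|\hat{\bs t}|$, which gives the result.
\end{proof}

The constant $v_{\rm sk}$ does not depend on $p$, so $v_{\rm sk}\I$ compares the two losses per dimension. It tends to infinity as $\alpha\to\infty$, because $J(\alpha)\to\infty$ while $v_{\rm sk}$ has a positive limit. For nondegenerate $H$, \eqref{eq:small} gives
\[
\lim_{\alpha\to0}v_{\rm sk}\I=\frac{(1-\rho^2)(3m_6-2m_4+1)}{(m_3-m_1)^2}.
\]
For the skew-$t$ distribution this limit is about $19$ when $\nu=8$, and it diverges as $\nu$ decreases to $6$.

\section{Summary and concluding remarks}
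\label{sec:end}

For a fixed nonzero amount of asymmetry and a fixed nondegenerate mixing distribution, we have found the exact first order loss $p/(n\I)$ in estimating the shape direction of an SMSN vector, when $n/p\to\infty$ and $\log n=o(p)$. It is attained by weighted least squares regressions, without moment assumptions. In this regime nothing is lost by not knowing the mixing distribution or the individual scales. Scale mixing, which can make the sample skewness very unstable, increases the information about the direction.

The results are asymptotic and pointwise in $(\alpha,H)$. The choices of $k$ and $\tau$ were made to simplify the proofs, and we make no claim about their behavior in small samples. We have not treated efficient estimation in fixed dimension, where the latent scales cannot be recovered. Nor have we treated sequences in which $\alpha$ tends to zero or $H$ tends to a point mass.

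\end{document}
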